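# Secrecy Capacity of Large MIMO Wiretap Channels: Linear-Time Precoding, Its Exponential Price, and Limit Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Gaussian MIMO wiretap channel with perfect channel knowledge and a total power constraint. At bounded SNR, a precoder within $\varepsilon$ nats per transmit antenna of the secrecy capacity can be found, with high probability, and applied using a number of matrix-vector products that does not depend on the number of antennas. The cost is therefore linear in the size of the channel matrices. The number of products is $\exp(\varepsilon^{-O(1)})$. We prove that, among precoders assembled from such products, $\exp(\varepsilon^{-\Omega(1)})$ are necessary in the worst case, although polynomially many suffice without an eavesdropper. The construction also determines the large-system behavior at finite SNR. For i.i.d. zero-mean, unit-variance channel entries and proportionally growing arrays, the secrecy capacity per antenna converges to a universal constant given by a variational formula. For Rayleigh channels, whenever this constant is positive, the capacity has Gaussian fluctuations of order one about its mean.**

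## I. Introduction

The secrecy capacity of a multiple-input multiple-output (MIMO) wiretap channel is the maximum of a difference of two log-determinants over the transmit covariance [2], [3]. This problem is nonconvex in general, and no general closed-form solution is known. Two questions arise for large arrays: how cheaply can the capacity be approached, and how large is it?

On the first question, the Newton method of [4] costs $O(n^6)$ per step for $n$ transmit antennas. Nguyen, Vu, Juntti and Tran [1] lowered the cost per iteration to $O(n^3)$ by using closed-form updates. Other iterative methods appear in [5]–[7], and [7] shows that the stationary point is unique when the capacity is positive. All these methods factorize matrices in every iteration. Polynomial expansion avoids factorizations for linear detectors and regularized zero forcing [10], [11], but there the target is an explicit function of a single matrix.

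On the second question, Khisti and Wornell found the high-SNR capacity and the antenna ratios for which the capacity vanishes [2]. For a single receive antenna they gave large-system bounds at finite SNR [8]. Large-system rates under statistical channel knowledge are studied in [9], and the growth of the optimized capacity is simulated in [1, Fig. 4]. To our knowledge, even the existence of a finite-SNR limit has not been established when all three arrays grow and the covariance is optimized for each realization.

We approach both questions through one feature of the water-filling update in [1]: it is the same function of the two channel Gram matrices in every dimension. We show that the optimal covariance is uniformly approximable by polynomials in these two noncommuting matrices, and we determine how costly such polynomials must be.

- At bounded SNR, the capacity can be estimated and approached to within $\varepsilon$ nats per antenna in linear time (Theorem 1).
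- For precoders built from matrix-vector products, the worst-case number of products at a fixed SNR bound is $\exp(\varepsilon^{-\Theta(1)})$. Without an eavesdropper it is polynomial in $1/\varepsilon$ (Theorems 1 and 2).
- The capacity per antenna converges along every sequence of bounded-SNR channels whose joint moments converge (Theorem 3). For i.i.d. entries the limit is universal (Corollary 1).
- For Rayleigh channels with a positive limit, the capacity satisfies a central limit theorem (Theorem 4).

Theorem 1 concerns scaling in $n$; its constant is too large for it to be a practical algorithm. Theorem 2 concerns the precoder class defined in Section II-B and specially constructed channels.

*Notation:* For an $n\times n$ matrix, $\tau(X)=\mathrm{Tr}(X)/n$ and $\|X\|_\tau=\tau(X^HX)^{1/2}$. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $|X|$ is the determinant. The symbols $\oplus$ and $\circ$ denote the direct sum and the entrywise product. Scalar functions act on Hermitian matrices through their eigenvalues. Logarithms are natural.

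## II. Background

### A. Wiretap MIMO Channel Model

The receiver and the eavesdropper observe $Hx+z_{\rm R}$ and $Gx+z_{\rm E}$, where $H\in\mathbb C^{n_{\rm R}\times n}$ and $G\in\mathbb C^{n_{\rm E}\times n}$ are known and the noises are $\mathcal{CN}(0,I)$. With total power $P$, the secrecy capacity is [2], [3]

$$C=\max_{S\succeq0,\ \mathrm{Tr}S\le P}\ \log|I+HSH^H|-\log|I+GSG^H|. \tag{1}$$

Put $A=\frac PnH^HH$, $B=\frac PnG^HG$ and $S=\frac PnX$. Then

$$\frac Cn=\max_{X\succeq0,\ \tau(X)\le1}R(X),\qquad R(X)=\frac1n\log\frac{|I+AX|}{|I+BX|}.$$

Let $\mathcal D_\rho$ be the set of pairs $(A,B)$, of any size, with $0\preceq A,B\preceq\rho I$. We call $\rho$ the SNR bound. For i.i.d. Rayleigh channels with fixed $P$ and fixed antenna ratios, a constant $\rho$ suffices almost surely for large $n$.

### B. Precoders Built from Matrix-Vector Products

A precoder $V$ sends $x=\sqrt{P/n}\,Vu$ for $u\sim\mathcal{CN}(0,I)$. It is *$\varepsilon$-optimal* if $\tau(VV^H)\le1$ and $R(VV^H)\ge C/n-\varepsilon$. It is a *$q$-product precoder* if

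$$V_0=I,\qquad V_j=Z_j\sum_{i<j}c_{ji}V_i\quad(1\le j\le q),\qquad V=\sum_{j=0}^qc_jV_j, \tag{2}$$

where each $Z_j$ is $A$ or $B$. The scalars may depend on the channel in any way. Thus $Vu$ is obtained from $u$ by linear combinations and $q$ matrix-vector products, each costing $O(n(n_{\rm R}+n_{\rm E}))$ operations. The class contains all polynomial expansion and Krylov-type precoders in $A$ and $B$.

## III. Proposed Linear-Time Algorithm

Let $r\ge2$, $(A,B)\in\mathcal D_r$ and $\mu\in[1/r,r]$. The letter $K$ denotes a positive number, at most $r^{O(1)}$, that may change from line to line. It never depends on $n$.

### A. Finding the Covariance for a Fixed Multiplier

Let $L_\mu(X)=R(X)-\mu\tau(X)$. The gradient of $\log|I+BX|$ in $X$ is $Q(B,X)=B(I+XB)^{-1}$. It lies between $0$ and $B$, increases with $B$, and satisfies

$$\begin{aligned}Q(A,X)-Q(B,X)&=(I+AX)^{-1}(A-B)(I+XB)^{-1},\\ (I+BX)^{-1}&=I-Q(B,X)X.\end{aligned} \tag{3}$$

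With $w(x)=1-1/\max(x,1)$, define

$$\Phi_\mu(X)=\Lambda^{-1/2}\,w(\Lambda^{-1/2}A\Lambda^{-1/2})\,\Lambda^{-1/2},\qquad\Lambda=\mu I+Q(B,X). \tag{4}$$

This is the water-filling maximizer of $\log|I+AY|-\mathrm{Tr}(\Lambda Y)$ over $Y\succeq0$, and $0\preceq\Phi_\mu(X)\preceq\Lambda^{-1}\preceq I/\mu$. It is the covariance update of [1] without the noise-correlation variable, and a fixed-multiplier form of the iteration in [5].

**Lemma 1.** *The map $\Phi_\mu$ has a unique fixed point $X_\mu$, which is the unique maximizer of $L_\mu$ over $X\succeq0$. Put $g(X)=L_\mu(X_\mu)-L_\mu(X)$ and $p(\mu)=\tau(X_\mu)$.*

*(a) If $0\preceq X\preceq rI$, then $\|X-X_\mu\|_\tau^2\le Kg(X)$.*

*(b) For all $X\succeq0$, $\|(I+X)^{-1}-(I+X_\mu)^{-1}\|_\tau^3\le Kg(X)$.*

*(c) Let $X'$ be the fixed point for another admissible triple $(A',B',\mu')$ of the same size, and let $d=\|A-A'\|_\tau+\|B-B'\|_\tau+|\mu-\mu'|$. Then $\|X'-X_\mu\|_\tau\le Kd$ and $g(X')\le Kd^2$.*

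*(d) $R(X_\mu)^2\le\mu p(\mu)\,(1+\|A\|p(\mu))$.*

**Lemma 2.** *The iterates $X^{(0)}=0$, $X^{(k+1)}=\Phi_\mu(X^{(k)})$ satisfy $g(X^{(k)})+\|X^{(k)}-X_\mu\|_\tau\le Ke^{-k/K}$.*

The proofs are in Appendices A and B. The first uses channel enhancement [12]. The second follows the error-bound method of [13], and rests on the fact that every iterate is exactly optimal for a nearby eavesdropper.

### B. Replacing the Factorizations by Polynomials

**Lemma 3.** *For $0<\delta<1$ there is a polynomial $v$ in two noncommuting variables, depending only on $(r,\mu,\delta)$, with the following properties. For every $(A,B)\in\mathcal D_r$, the matrix $V=v(A,B)$ satisfies $0\preceq V\preceq\sqrt rI$ and $\|V^2-X_\mu\|_\tau\le\delta$. It can be applied with $\exp(K\log^2(K/\delta))$ products.*

*Proof:* Consider $(1+x)^{-1}$ on $[0,r^2]$, $x^{-1/2}$ on $[1/r,2r]$, $w$ on $[0,r^2]$ and $\sqrt x$ on $[0,r]$. Let $f_1,\dots,f_4$ be their Bernstein approximations with uniform error $\eta$. These have degree $(K/\eta)^{O(1)}$ and preserve the ranges of the four functions. Put

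$$\hat\Phi(X)=Uf_3(UAU)U,\qquad U=f_2\big(\mu I+f_1(BX)B\big).$$

Since $f_1(BX)B=B^{1/2}f_1(B^{1/2}XB^{1/2})B^{1/2}$, the map $\hat\Phi$ preserves $\{0\preceq X\preceq rI\}$. A Lipschitz scalar function is Lipschitz in Frobenius norm on Hermitian matrices, with the same constant. Hence, on this set, $\Phi_\mu$ is $K$-Lipschitz in $\|\cdot\|_\tau$ and $\|\hat\Phi(X)-\Phi_\mu(X)\|_\tau\le K\eta$.

After $k$ steps from $0$, the two iterations differ by at most $K^k\eta$. Take $k=\lceil K\log(K/\delta)\rceil$, $\eta=\delta K^{-k}$ with a larger $K$, and $V=f_4(\hat\Phi^k(0))$. Lemma 2 gives the accuracy. One product by $\hat\Phi(X)$ takes $(K/\eta)^{O(1)}$ products by $A$, $B$ and $X$, so the total is $(K/\eta)^{O(k)}$. ∎

### C. The Proposed Algorithm

Let $(A,B)\in\mathcal D_\rho$ with $\rho\ge1$, and put $\ell(\mu)=L_\mu(X_\mu)$. The function $p$ is continuous by Lemma 1(c), and $p(\rho)=0$ by (4). Weak duality gives

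$$C/n\le\ell(\mu)+\mu=R(X_\mu)+\mu(1-p(\mu)). \tag{5}$$

For Hermitian $Z$ and a random sign vector $u$, the estimator $u^TZu/n$ has mean $\tau(Z)$ and variance at most $2\|Z\|^2$ [19]. The algorithm estimates traces by averaging it.

**Algorithm 1** (input: $\rho$, $\varepsilon$, and products by $A$ and $B$)

1. Set $\delta=\varepsilon/(8\rho)$ and $r=1/\delta$. Take a grid $\rho=\mu_0>\dots>\mu_J=\delta$ of spacing at most $\delta/K$, so that $p$ changes by at most $\delta$ between neighbors.
2. For $j=1,2,\dots$, let $V_{(j)}$ be given by Lemma 3 at $\mu_j$, and estimate $\tau(V_{(j)}^2)$ to within $\delta$. Stop when the estimate is at least $1$ or $j=J$.
3. Output $V=V_{(j)}/\sqrt{1+4\delta}$.
4. Output an estimate, to within $\delta$, of $R(V^2)=\tau\log(I+VAV)-\tau\log(I+VBV)$, using a polynomial approximation of the logarithm.

### D. Complexity Analysis

**Theorem 1.** *Let $\rho\ge1$, $0<\varepsilon\le1/2$ and $(A,B)\in\mathcal D_\rho$. With probability at least $0.99$, Algorithm 1 returns an $\varepsilon$-optimal precoder and an estimate of $C/n$ with error at most $\varepsilon$. The algorithm, and each later use of the precoder, takes $\exp((\rho/\varepsilon)^{O(1)})$ products and*

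$$\exp\big((\rho/\varepsilon)^{O(1)}\big)\cdot n(n_{\rm R}+n_{\rm E})$$

*arithmetic operations. If $B=0$, then $(\rho/\varepsilon)^{O(1)}$ products suffice.*

*Proof:* By Chebyshev's inequality, $r^{O(1)}$ samples make all the estimates accurate with probability $0.99$. The stopping rule gives $p(\mu_{j-1})\le1+2\delta$. Hence $\tau(V_{(j)}^2)\le1+4\delta$, and $V$ is feasible. It also gives either $p(\mu_j)\ge1-2\delta$ or $\mu_j=\delta$, so (5) yields $R(X_{\mu_j})\ge C/n-2\rho\delta$.

The gradient $Q(A,X)-Q(B,X)$ has norm at most $\rho$, so $R$ is $\rho$-Lipschitz in the normalized trace norm. Passing from $X_{\mu_j}$ to $V^2$ therefore loses at most $5\rho\delta$. The total loss is at most $7\rho\delta$, and Step 4 adds an error of at most $\delta$. Lemma 3 bounds the cost. If $B=0$, then $\Phi_\mu$ is constant and $k=1$ suffices in that lemma. ∎

The exponential constant cannot be avoided within the class (2).

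**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently small $\varepsilon$, some channel in $\mathcal D_1$ has no $\varepsilon$-optimal $q$-product precoder with $q<\exp(\varepsilon^{-\gamma})$.*

The proof is in Appendix C. When the optimal covariance is singular, its response to a change in $B$ is governed by a three-term matrix equation. We encode in this equation a computation of the inner product modulo 2 of two $h$-bit strings, with only polynomial loss in $h$. The response of a $q$-product precoder has rank at most $2q$, whereas the inner product requires rank of order $2^h$. The encoding borrows the history construction of quantum complexity [14], [15]. The last step combines a rank argument in the spirit of [16] with the spectral bound for the inner product [17].

*Remark 1:* By (5) and Lemma 1(d),

$$p(\mu)\le2\quad\Longrightarrow\quad C/n\le\mu+\sqrt{2\mu(1+2\rho)}. \tag{6}$$

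For channels with $C/n\ge c_0>0$, the grid can therefore end at a value depending only on $(c_0,\rho)$. For fixed $c_0$ and $\rho$, Lemma 3 then gives $\exp(O(\log^2(1/\varepsilon)))$ products.

## IV. Large-System Results

A sequence $(A_n,B_n)\in\mathcal D_\rho$ *converges in moments* if the normalized trace of every word in $A_n,B_n$ converges. The limiting moments are those of two operators $0\le a,b\le\rho$ in a $C^*$-algebra with a faithful trace, again written $\tau$. The rate $R(x)=\tau\log(1+x^{1/2}ax^{1/2})-\tau\log(1+x^{1/2}bx^{1/2})$ and the recursion (4) make sense in this algebra.

**Theorem 3.** *If $(A_n,B_n)\in\mathcal D_\rho$ converges in moments to $(a,b)$, then $C/n$ converges to*

$$c=\sup_{\tau(vv^*)\le1}R(vv^*)=\inf_{\mu>0}\Big[\mu+\lim_{k\to\infty}L_\mu\big(\Phi_\mu^k(0)\big)\Big], \tag{7}$$

*where $v$ ranges over polynomials in $a,b$. For each $\mu$, the inner limit is approached geometrically. For each $\varepsilon>0$, one fixed polynomial in $(A_n,B_n)$ is an $\varepsilon$-optimal precoder for all large $n$.*

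Thus a large system needs no optimization for the individual channel realization: the coefficients of the precoder can be chosen from the limiting moments.

**Corollary 1.** *Fix $P>0$. Let $H$ and $G$ be independent, each with i.i.d. entries from a fixed law of mean zero and variance one. Let $n_{\rm R}/n\to\alpha$ and $n_{\rm E}/n\to\beta$ in $(0,\infty)$. Then*

$$\mathbb E\,\big|C/n-c(\alpha,\beta,P)\big|\to0,$$

*where $c(\alpha,\beta,P)$ is (7) for free Marchenko–Pastur operators $a,b$ whose $j$th free cumulants are $\alpha P^j$ and $\beta P^j$. The limit does not depend on the entry laws. It is positive if and only if $\sqrt\beta<\sqrt\alpha+\sqrt2$.*

This region is exactly the complement of the zero-capacity region in [2, Cor. 2].

**Theorem 4.** *In Corollary 1, let the entries be $\mathcal{CN}(0,1)$ and let $\sqrt\beta<\sqrt\alpha+\sqrt2$. Then $\mathrm{Var}(C)\to\sigma^2$ for some $\sigma^2\in(0,P]$, given by (13) below, and $C-\mathbb EC$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

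Consequently, the secrecy capacity at outage probability $\pi\in(0,1)$ is $\mathbb EC+\sigma z_\pi+o(1)$, where $z_\pi$ is the standard normal quantile. The proofs are in Appendices D and E.

We use the following standard facts [20, Sec. 5.4], [21, Ch. 5]. Take independent matrices of proportional dimensions, with i.i.d. bounded or Gaussian entries of mean zero and variance one, and divide them by $\sqrt n$. Almost surely, their norms are eventually bounded by a constant, and their joint moments converge to limits that do not depend on the entry laws. Square matrices converge to a free circular family, and Gram matrices converge to free Marchenko–Pastur operators.

## V. Conclusion

At bounded SNR, the optimal wiretap covariance is approximable, uniformly in the dimension, by polynomials in the two Gram matrices. This gives linear-time precoding and the finite-SNR limit laws. The eavesdropper raises the worst-case cost of such precoders from polynomial to exponential in a power of $1/\varepsilon$. We have not found an elementary expression for $c(\alpha,\beta,P)$, and we bound $\mathbb EC-nc$ only by $o(n)$. Both points remain open, as does a lower bound for algorithms outside the class (2).

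## Appendix A: Proof of Lemma 1

Brouwer's theorem gives a fixed point $X_\mu$. Put $\Lambda=\mu I+Q(B,X_\mu)$ and

$$\tilde A=\Lambda^{1/2}\max(\Lambda^{-1/2}A\Lambda^{-1/2},1)\,\Lambda^{1/2}.$$

Since $\max(x,1)w(x)=xw(x)=\max(x,1)-1$, we have

$$A\preceq\tilde A\preceq3rI,\qquad\tilde AX_\mu=AX_\mu,\qquad Q(\tilde A,X_\mu)=\Lambda.$$

For small $\eta>0$, $(\tilde A^{-1}+X_\mu)^{-1}=\Lambda\succ((B+\eta I)^{-1}+X_\mu)^{-1}$. Hence $\tilde A\succ B$. By (3), $\tilde A-B=\mu(I+\tilde AX_\mu)(I+X_\mu B)$ has an inverse of norm at most $K$.

For $X\succeq0$, let $D=Q(\tilde A,X)-Q(B,X)\succeq0$. By (3), $D^{-1}=(I+XB)(\tilde A-B)^{-1}(I+\tilde AX)$. Thus $u^HD^{-1}u\le K\|(I+X)u\|^2$ for all $u$, that is, $D\succeq K^{-1}(I+X)^{-2}$.

Let $\tilde L$ be $L_\mu$ with $\tilde A$ in place of $A$. Then $\tilde L\ge L_\mu$, with equality at $X_\mu$, where the gradient of $\tilde L$ vanishes. The second derivative of $\tilde L$ in a direction $\Delta$ is

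$$-\tau(D\Delta D\Delta)-2\tau(D\Delta Q(B,X)\Delta)\le-\tau(D\Delta D\Delta).$$

Take $\Delta=X-X_\mu$ and $W_t=(I+X_\mu+t\Delta)^{-1}$. Taylor's formula gives

$$Kg(X)\ge\int_0^1(1-t)\,\|W_t\Delta W_t\|_\tau^2\,dt. \tag{8}$$

So any fixed point is the unique maximizer, and (a) follows.

For (b), note that $\dot W_t=-W_t\Delta W_t$, and that $\|\dot W_t\|\le2(1+r)$ for $t\ge1/2$. Splitting $\int_0^1\dot W_t\,dt$ at $1-u$ gives

$$\|W_1-W_0\|_\tau\le\sqrt{Kg(X)/u}+Ku\qquad(0<u\le1/2).$$

Choose $u=g(X)^{1/3}$ if $0<g(X)\le1/8$. The other cases are trivial.

For (c), let $L'$ be the other Lagrangian. By (3), the gradient of $L_\mu-L'$ has $\tau$-norm at most $Kd$ on $\{0\preceq X\preceq rI\}$. Hence

$$g(X')\le(L_\mu-L')(X_\mu)-(L_\mu-L')(X')\le Kd\,\|X'-X_\mu\|_\tau.$$

Combining this with (a) proves both claims.

For (d), let $a_i$ and $b_i$ be the ordered eigenvalues of $X_\mu^{1/2}AX_\mu^{1/2}=X_\mu^{1/2}\tilde AX_\mu^{1/2}$ and $X_\mu^{1/2}BX_\mu^{1/2}$. Then $a_i\ge b_i$. Put $e_i=(1+b_i)^{-1}-(1+a_i)^{-1}$. Multiplying $Q(\tilde A,X_\mu)-Q(B,X_\mu)=\mu I$ by $X_\mu$ and taking traces gives $\frac1n\sum e_i=\mu p(\mu)$. Since $\log(1+t)\le\sqrt t$, we have $\log\frac{1+a_i}{1+b_i}\le\sqrt{(1+a_i)e_i}$. The Cauchy–Schwarz inequality finishes the proof. ∎

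## Appendix B: Proof of Lemma 2

Write $X=X^{(k)}$, $X^+=X^{(k+1)}$, $Q=Q(B,X)$ and $Q^+=Q(B,X^+)$. Since $X^+\preceq(\mu I+Q)^{-1}$, the matrix

$$B'=Q^{1/2}(I-Q^{1/2}X^+Q^{1/2})^{-1}Q^{1/2}$$

satisfies $0\preceq B'\preceq KI$ and $Q(B',X^+)=Q$. So $X^+$ is the fixed point for $(A,B',\mu)$. By (3), $\|B'-B\|_\tau\le K\|Q-Q^+\|_\tau$. Lemma 1(c) now gives $g(X^+)\le K\|Q-Q^+\|_\tau^2$.

Next put $Z=I+B^{1/2}XB^{1/2}$, and define $Z^+$ likewise. Both lie between $I$ and $KI$. The optimality of water-filling and the strong concavity of $\tau\log$ on this range give

$$g(X)-g(X^+)\ge\tau\log Z+\tau\big(Z^{-1}(Z^+-Z)\big)-\tau\log Z^+\ge K^{-1}\|Z^+-Z\|_\tau^2.$$

Since $Q=B^{1/2}Z^{-1}B^{1/2}$, we also have $\|Q-Q^+\|_\tau\le r\|Z^+-Z\|_\tau$. Therefore $g(X^+)\le K(g(X)-g(X^+))$. This is geometric decay from $g(0)\le r^2$, and Lemma 1(a) converts it to a bound on the distance. ∎

## Appendix C: Proof of Theorem 2

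Fix $h\ge1$ and $N=2^h$. In this appendix $K$ denotes a number at most $(2h)^{O(1)}$. Index $\mathbb C^N$ by $h$-bit strings and let $\Sigma_{xy}=(-1)^{x\cdot y}$. Then $\|\Sigma\|=\sqrt N$.

### A. A Three-Term Equation That Computes Inner Products

**Lemma 4.** *There are matrices $A_1\succeq I$, $\Theta\succeq I$, $M_1\succeq I/K$, $E\succeq2I$ and $J_1,\dots,J_4$, with norms at most $K$ and dimensions at most $KN$, such that $\mathcal T(Y)=A_1Y+Y\Theta+M_1YE$ satisfies*

$$\|J_1\mathcal T^{-1}(J_2\Xi J_3)J_4-\Sigma\circ\Xi\|_F\le\tfrac14\|\Xi\|_F\qquad\text{for all }\Xi\in\mathbb C^{N\times N}. \tag{9}$$

*Proof:* Let $\pi_i$ project onto the strings with first bit $i$, and let $\Pi$ rotate the bits cyclically. The isometry

$$\mathcal U(Y)=\Pi\big(\pi_0Y+\pi_1Y(\pi_0-\pi_1)\big)\Pi^H$$

multiplies entry $(x,y)$ by $(-1)^{x_1y_1}$ and then rotates both indices. Hence $\mathcal U^h(Y)=\Sigma\circ Y$. For a block column $Y=(Y_0;\dots;Y_h)$, the stacked residuals $Y_j-\mathcal U(Y_{j-1})$ have the form $\sum_{i=1}^3a_iYb_i$, with contractions $a_i,b_i$.

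Let $Z$ be a $3\times3$ array of such block columns, and impose nine conditions:

$$Z_{ij}=0\ \ (i\ne j),\qquad Z_{11}-Z_{1j}+Z_{j1}-Z_{jj}=0\ \ (j=2,3),\qquad\sum_{i,j}a_iZ_{ij}b_j=0.$$

Each has the form $F_l^HZT_l^H=0$, with factors of norm $O(1)$. The positive semidefinite operator $\mathcal P(Z)=\sum_{l=1}^9F_lF_l^HZT_l^HT_l$ has as its kernel the arrays $I_3\otimes(\mathcal U^jY_0)_{j=0}^h$.

Suppose the nine residuals have total Frobenius norm $\theta$. Then $Z$ is within $O(\theta)$ of $I_3\otimes Z_{11}$, and telescoping shows that it is within $O(h\theta)$ of the kernel. So the nonzero eigenvalues of $\mathcal P$ are at least $1/K$.

Let $\iota(\Xi)$ be the array with $\Xi$ in block $0$ of $Z_{11}$ and zeros elsewhere. Let $\mathcal P_0$ be the orthogonal projection onto the kernel. Block $h$ of the $(1,1)$ entry of $\mathcal P_0\iota(\Xi)$ equals $\Sigma\circ\Xi/(3(h+1))$.

We now reduce nine terms to three. Put $F=[I,tF_1,\dots,tF_9]$ and $T=[I;T_1;\dots;T_9]$. Let $W$ be a conformably partitioned $10\times10$ block matrix. On block-diagonal $W$, define $\mathcal L(W)=FWT$. Then $\mathcal L\mathcal L^*=1+t^2\mathcal P$. By the Woodbury identity, the first diagonal block of $(2+\mathcal L^*\mathcal L)^{-1}\mathrm{diag}(Z,0,\dots,0)$ is

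$$\tfrac12Z-\tfrac12(3+t^2\mathcal P)^{-1}Z=\tfrac12Z-\tfrac16\mathcal P_0Z+O(K/t^2)\|Z\|_F.$$

For $Z=\iota(\Xi)$, read block $h$ of the $(1,1)$ entry and multiply it by $-18(h+1)$. The result is $\Sigma\circ\Xi$, up to an error $O(K/t^2)\|\Xi\|_F$.

Let $D_1,D_2$ both have the form $\mathrm{diag}(I,\lambda I,\dots,\lambda^9I)$, with $\lambda\ge1$ and with the row and column block sizes of $W$, respectively. On all $W$, define

$$\mathcal T_\eta(W)=D_1WD_2^{-1}+D_1^{-1}WD_2+(F^HF+\eta I)\,W\,(TT^H+\eta I).$$

The first two terms multiply diagonal blocks by $2$ and all other blocks by at least $\max(\lambda,2)$. Thus $\mathcal T_\eta\succeq2$, and the compression of $\mathcal T_0$ to block-diagonal matrices is $2+\mathcal L^*\mathcal L$.

Suppose $\mathcal T_0(W)=W'$ with $W'$ block diagonal. The off-diagonal part $W_o$ of $W$ satisfies $\lambda\|W_o\|_F^2\le\langle W,W'\rangle\le\|W'\|_F^2/2$. Hence the diagonal part differs from $(2+\mathcal L^*\mathcal L)^{-1}W'$ by at most $\|F\|^2\|T\|^2\lambda^{-1/2}\|W'\|_F$. Also, $\|\mathcal T_\eta^{-1}-\mathcal T_0^{-1}\|\le\eta(\|F\|^2+\|T\|^2+\eta)$. Choose $t$, then $\lambda$ and $1/\eta$, polynomially large in $h$, so that the total readout error is at most $\|\Xi\|_F/4$.

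Finally, set $\mathcal T(Y)=\frac2\eta D_1^{1/2}\mathcal T_\eta(D_1^{1/2}YD_2^{1/2})D_2^{1/2}$. This has the required form, with

$$A_1=\tfrac2\eta D_1^2,\quad\Theta=\tfrac2\eta D_2^2,\quad M_1=D_1^{1/2}(F^HF+\eta I)D_1^{1/2},\quad E=\tfrac2\eta D_2^{1/2}(TT^H+\eta I)D_2^{1/2}.$$

The matrices $J_i$ carry out the embedding, the readout and the scalings. ∎

### B. A Channel Whose Optimal Covariance Solves the Equation

Tensor all the matrices of Lemma 4 with $I_m$, which preserves (9). Let $\Xi$ be $Nm\times Nm$ with i.i.d. $\mathcal{CN}(0,1/(Nm))$ entries, and put $Y=\mathcal T^{-1}(J_2\Xi J_3)$.

For unit vectors $u,u'$, the Gaussian variable $u^HYu'$ has variance at most $K/(Nm)$. A net argument gives $\|Y\|\le K$ for all large $m$, almost surely. Fix a realization for which this holds, $\|\Xi\|\le3$ eventually, and the joint moments of the $m\times m$ blocks $\Xi_{xy}$ converge.

Set $\mu=1$ and

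$$\begin{aligned}X_2&=(\Theta+E)^{-1},&A_2&=\Theta+I+(\Theta+I)(E-I)^{-1}(\Theta+I),\\B_1&=A_1+M_1-I,&B_2&=\Theta+\Theta E^{-1}\Theta.\end{aligned}$$

Then $Q(B_2,X_2)=\Theta$ and $Q(A_2,X_2)=\Theta+I$. Let $A=A_1\oplus A_2$, and define

$$\Omega=\begin{bmatrix}0&YX_2^{-1}\\-X_2^{-1}Y^H&0\end{bmatrix},\qquad X(s)=e^{s\Omega}(0\oplus X_2)e^{-s\Omega},\qquad M(s)=e^{s\Omega}(M_1\oplus0)e^{-s\Omega},$$

$$Q(s)=Q(A,X(s))+M(s)-I,\qquad\hat B(s)=\big(Q(s)^{-1}-X(s)\big)^{-1}.$$

Here $Q(0)=B_1\oplus\Theta$ and $\hat B(0)=B_1\oplus B_2$. For $0\le s\le1/K$, the matrix $\hat B(s)$ is positive definite, and it and its first two derivatives have norm at most $K$.

By construction, $Q(A,X(s))+M(s)=I+Q(\hat B(s),X(s))$ and $M(s)X(s)=0$. These are the optimality conditions of the water-filling problem behind (4), which is strictly concave because $A\succ0$. So $X(s)$ is the fixed point for $(A,\hat B(s),1)$.

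The derivatives at $s=0$ have zero diagonal blocks. Their $(1,2)$ blocks are $X'_{12}=Y$,

$$Q'_{12}=-A_1Y(\Theta+I)-M_1Y(\Theta+E),$$

$$\hat B'_{12}=(Q'_{12}+B_1Y\Theta)\Theta^{-1}B_2=-\mathcal T(Y)\Theta^{-1}B_2=-J_2\Xi J_3\Theta^{-1}B_2.$$

Take $B=\hat B(0)+s\hat B'(0)$. It is positive definite for $s\le1/K$, and it is affine in $\Xi$ and $\Xi^H$. Let $X^\star$ be the fixed point for $(A,B,1)$, and let $g$ be the corresponding gap. Lemma 1(c) gives $\|X^\star-X(s)\|_\tau\le Ks^2$. Define the $Nm\times Nm$ matrix

$$f(X)=-s^{-1}J_1\,[(I+X)^{-1}]_{12}\,(I+X_2)J_4 .$$

We have $[(I+X(s))^{-1}]_{12}=-sY(I+X_2)^{-1}+O(Ks^2)$. By (9), therefore, $\|f(X^\star)-\Sigma\circ\Xi\|_\tau\le\frac14\|\Xi\|_\tau+Ks$. Fix $s\ge1/K$ small enough that this is at most $1/3$ for large $m$. By Lemma 1(b), there is $\theta\ge1/K$, independent of $m$, such that for large $m$ and all $X\succeq0$,

$$g(X)\le2\theta\quad\Longrightarrow\quad\|f(X)-\Sigma\circ\Xi\|_\tau\le\tfrac12. \tag{10}$$

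### C. The Rank Bound

Suppose that, for infinitely many $m$, some $q$-product precoder $V$ has $\tau(VV^H)\le1$ and $g(VV^H)\le\theta$. We show that $q\ge N/18$.

We first make the coefficients independent of $m$. Each such $V$ is the evaluation of a matrix of polynomials of degree at most $q$ in the blocks $\Xi_{xy},\Xi_{xy}^H$. These polynomial matrices form a fixed finite-dimensional space. A nonzero polynomial in a free circular family has positive $\tau$-norm, so the Gram matrix of a basis converges to a positive definite matrix.

The bound $\tau(VV^H)\le1$ thus keeps the coordinates bounded, and they converge along a subsequence. Since $\|\Xi\|\le3$, a sufficiently late member of the subsequence, evaluated at later sizes, is arbitrarily close in spectral norm to the later members. Hence a single program (2) has $g(VV^H)\le2\theta$ for infinitely many $m$.

Put $f=f(VV^H)$ for this program. By polynomial approximation and Gaussian norm bounds, the normalized traces below converge to constants, almost surely and in $L^2$. By (10),

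$$\lim\|f\|_\tau\le\tfrac32,\qquad\lim\mathrm{Re}\,\tau\big((\Sigma\circ\Xi)^Hf\big)\ge\tfrac12. \tag{11}$$

Differentiate (2) with respect to $B$. Each product by $B$ contributes one term of the form (matrix)$\,dB\,$(matrix). The differential of $VV^H$ has at most $2q$ such terms, and so does that of $(I+VV^H)^{-1}$. The Wirtinger differential of $f$ with respect to $\Xi$ is consequently $\sum_{j=1}^{2q}U_j\,d\Xi\,W_j$. Here $U_j,W_j$ are built from polynomials in $\Xi,\Xi^H$ and from $(I+VV^H)^{-1}$.

Gaussian integration by parts gives

$$\kappa_{xy}:=\lim\frac Nm\,\mathbb E\,\mathrm{Tr}(\Xi_{xy}^Hf_{xy})=\sum_{j=1}^{2q}\lim\frac{\mathrm{Tr}(U_j)_{xx}}m\cdot\lim\frac{\mathrm{Tr}(W_j)_{yy}}m .$$

So the $N\times N$ matrix $\kappa$ has rank at most $2q$. Since $\|\Xi_{xy}\|_F^2/m\to1/N$, the Cauchy–Schwarz inequality and (11) give $\|\kappa\|_F\le3N/2$. The nuclear norm of $\kappa$ is at most $\sqrt{2q}\,\|\kappa\|_F$. Therefore

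$$\frac12\le\frac1{N^2}\Big|\sum_{x,y}\Sigma_{xy}\kappa_{xy}\Big|\le\frac{\|\Sigma\|\sqrt{2q}\,\|\kappa\|_F}{N^2}\le\frac32\sqrt{\frac{2q}N},$$

which gives $q\ge N/18$.

### D. Normalizing the Channel

Let $q<N/18$. Choose $m$ so large that no precoder as in the previous subsection exists. Put $p=\tau(X^\star)$. Then $0<p\le1$, because $f(X^\star)\ne0$ and $X^\star\preceq I$.

Take an integer $\omega\le K$ with $\omega\ge\max(\|A\|,\|B\|)$. Pad with zeros to $\omega$ times the dimension, and set

$$A'=(p/\omega)A\oplus0,\qquad B'=(p/\omega)B\oplus0.$$

Then $(A',B')\in\mathcal D_1$. The covariance $(\omega/p)X^\star\oplus0$ is feasible and has rate $R(X^\star)/\omega$.

Suppose this channel has an $\varepsilon$-optimal $q$-product precoder. Its first block, multiplied by $\sqrt{p/\omega}$, is a $q$-product precoder $V$ for $(A,B)$. It satisfies $\tau(VV^H)\le p$ and $R(VV^H)\ge R(X^\star)-\omega\varepsilon$, so $g(VV^H)\le\omega\varepsilon$. This is impossible if $\varepsilon\le\theta/\omega$.

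Since $\theta/\omega\ge(2h)^{-O(1)}$, taking $h$ to be a small power of $1/\varepsilon$ proves the theorem. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3:* Assume $\rho\ge1$, without loss of generality. By Lemma 3 and the Weierstrass theorem, $p_n(\mu)$ and $\ell_n(\mu)$ are uniformly approximable by normalized traces of fixed polynomials. They therefore converge to limits $p(\mu)$ and $\ell(\mu)$. The function $p$ is continuous by Lemma 1(c), and $p(\rho)=0$. By (5), $\limsup C/n\le c:=\inf_\mu[\ell(\mu)+\mu]$.

Given $\delta\in(0,1)$, either $p(\mu)=1$ for some $\mu\in[\delta,\rho]$, or $p(\delta)<1$, in which case we take $\mu=\delta$. In both cases,

$$\lim R(X_\mu)=\ell(\mu)+\mu p(\mu)\ge c-\delta.$$

Divide the polynomial of Lemma 3 by $\sqrt{1+2\delta}$. For large $n$ it is feasible, and its rate is at least $R(X_\mu)-3\rho\delta$. Hence $C/n\to c$, and fixed polynomials come arbitrarily close to $c$.

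Conversely, any polynomial with $\tau(vv^*)<1$ is eventually feasible, so $R(vv^*)\le c$. Scaling extends this to $\tau(vv^*)=1$. This proves the first formula in (7).

Each iterate $\Phi_\mu^k(0)$ is obtained by continuous functional calculus, so its Lagrangian value converges as $n\to\infty$. Lemma 2 passes to the limit and gives the second formula, with the geometric rate. ∎

*Proof of Corollary 1:* The gradient of $\log|I+HSH^H|$ in $H$ is

$$2(I+WW^H)^{-1}WS^{1/2},\qquad W=HS^{1/2}.$$

Its Frobenius norm is at most $\sqrt P$. The same holds for $G$, so

$$|C(H,G)-C(H',G')|\le\sqrt P\,\big(\|H-H'\|_F+\|G-G'\|_F\big). \tag{12}$$

For bounded entries, Theorem 3 applies almost surely. By (12), $C/n$ is bounded, so it converges in mean as well. For general entries, truncate, center and rescale. If this changes each entry by at most $\eta$ in $L^2$, then by (12) it changes $C/n$ by $O(\eta)$ in $L^1$. Letting $\eta\to0$ proves the convergence.

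If $a\le b$, all the iterates in (7) vanish and $c=0$. Otherwise, let $x=t(a-b)_+$. Then $R(x)=t\,\tau((a-b)_+^2)+O(t^2)$, which is positive for small $t$, so $c>0$.

For $\beta>1$, the operator $b^{-1/2}ab^{-1/2}$ has the scaled limiting F-matrix law [21, Ch. 4], whose upper edge is

$$\frac{\big(\sqrt{\alpha\beta}+\sqrt{\alpha+\beta-1}\big)^2}{(\beta-1)^2}.$$

This exceeds $1$ exactly when $\sqrt\beta<\sqrt\alpha+\sqrt2$. For $\beta\le1$, we have $c(\alpha,\beta,P)\ge c(\alpha,3/2,P)>0$, since adding eavesdropper antennas cannot increase $C$. ∎

## Appendix E: Proof of Theorem 4

We use Gaussian interpolation, as in [18]. At each point where the Lipschitz function $C$ is differentiable, its gradient is that of the objective in (1) at a maximizer $S$. Thus $\nabla C=2J$ almost everywhere, where

$$J=\begin{bmatrix}(I+HSH^H)^{-1}HS\\-(I+GSG^H)^{-1}GS\end{bmatrix},\qquad\|J\|_F^2\le P/2.$$

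Let $(H_t,G_t)=t(H,G)+\sqrt{1-t^2}\,(H',G')$, where $(H',G')$ is an independent copy. A subscript $t$ refers to this channel. Put

$$T_n=2\int_0^1\mathrm{Re}\,\mathrm{Tr}(J^HJ_t)\,dt,\qquad\sigma^2=\lim_{n\to\infty}\mathbb ET_n. \tag{13}$$

Then $|T_n|\le P$. For smooth Lipschitz $\varphi$ and $\bar C=C-\mathbb EC$, the Gaussian covariance identity reads

$$\mathbb E[\bar C\varphi(\bar C)]=\mathbb E[\varphi'(\bar C)T_n]. \tag{14}$$

We show that $T_n$ converges to a constant. Fix $t$, and fix a constant $\rho\ge1$ that almost surely bounds the Gram matrices for large $n$. Since $c>0$, (6) gives $\delta>0$ with $p_n(\delta)>2$ for large $n$. So there are $\mu_n,\mu_*\in[\delta,\rho]$ with $p_n(\mu_n)=1$ and $p(\mu_*)=1$, where $\mu_*$ is deterministic.

The optimal normalized covariance is $X=X_{\mu_n}$. By Lemma 1(a) and the optimality of $X$ for $L_{\mu_n}$,

$$\|X-X_{\mu_*}\|_\tau^2\le K(\mu_n-\mu_*)(p_n(\mu_*)-1)\to0.$$

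By Lemma 3, the bounded matrix $Q(X,A)=X(I+AX)^{-1}$ is therefore approximable in $\|\cdot\|_\tau$, asymptotically and to any accuracy, by fixed polynomials in $A,B$. The same holds for the channel $(H_t,G_t)$.

The first block of $J$ contributes

$$P^2\,\tau\Big(Q(X,A)\,\frac{H^HH_t}n\,Q(X_t,A_t)\Big)$$

to $\mathrm{Tr}(J^HJ_t)$, and the second block is analogous. By convergence of joint moments, both converge almost surely to constants. Dominated convergence gives $\mathbb E|T_n-\sigma^2|\to0$.

Taking $\varphi(x)=x$ in (14) gives $\mathrm{Var}(C)\to\sigma^2\le P$. Taking $\varphi(x)=e^{iux}$ shows that the characteristic function of $\bar C$ satisfies $\psi_n'(u)=-u\sigma^2\psi_n(u)+o(1)$, locally uniformly in $u$. Hence $\psi_n(u)\to e^{-\sigma^2u^2/2}$.

It remains to show that $\sigma>0$. Put $Z=X^{1/2}AX^{1/2}$ and $y=\tau(Z(I+Z)^{-1})$. Gaussian integration by parts gives $\mathrm{Cov}(C,\|H\|_F^2)=n\,\mathbb Ey$, and $\mathrm{Var}(\|H\|_F^2)=nn_{\rm R}$. Thus $\mathrm{Var}(C)\ge(n/n_{\rm R})(\mathbb Ey)^2$. Finally,

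$$C/n\le\tau\log(I+Z)\le\tau(Z^{1/2})\le\sqrt{(1+\|A\|)\,y}.$$

It follows that $\sigma^2\ge c^4/(\alpha(1+\rho)^2)>0$. ∎
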